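\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\supp}{\operatorname{supp}}

\title{A Characterization of the Search Objectives for which\\
Joint and Sequential Sensing are Equivalent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of noisy sensors that searches for an object can measure simultaneously, or it can take turns so that each sensor reacts to the earlier readings. When the cost is the posterior Shannon entropy, the two schemes are known to have the same optimal cost. In this paper, we ask which other objectives have this property. We consider every continuous objective that is unchanged by rearrangements of the posterior density and that prefers some density to the uniform one. We assume no concavity, differentiability or additivity. We show that joint and sequential sensing are equivalent for all multi-region sensors if and only if the objective is, up to an affine change, either the Shannon entropy or a power mean $\|p\|_\alpha$ of the posterior density, with $\alpha$ real and the appropriate sign. For every other objective, there is a sensor for which two sequential measurements are strictly better than two simultaneous ones, starting from the uniform prior. We also answer the question for symmetric sensors, where the equivalence holds if and only if the gain is a concave function of the distribution of the values of the posterior. We apply these criteria to R\'enyi entropies, Tsallis entropies and the probability of missing the object in a final inspection.
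\end{abstract}

\section{Introduction}

The designer of a sensor system has to decide whether sensors should wait for each other. If they measure one at a time, each can be pointed using everything observed so far, at a price in delay and communication. If they measure together, this price is avoided, but performance may be lost. In this paper, we determine the objectives for which nothing is lost, in the problem of locating a stationary object in a compact domain.

Classical search theory \cite{Stone} allocates effort so as to maximize the probability of finding the object. In sequential experiment design \cite{DeGroot}, the goal is more generally to minimize the expectation of some measure of the uncertainty left in the posterior distribution. Jedynak et al.\ \cite{JFS} took this measure to be the differential entropy, for a sensor that gives noisy answers to yes/no questions about the location. They showed that both a greedy adaptive policy and a policy that fixes all its questions in advance are optimal. This is a finite-horizon counterpart of Shannon's theorem that feedback does not increase the capacity of a memoryless channel \cite{Shannon}.

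Tsiligkaridis et al.\ \cite{TSH} studied teams of such sensors, and proved that joint and sequential sensing reduce the entropy by the same amount under binary symmetric errors. Ding and Casta\~n\'on \cite{DC} extended the equivalence to general error models. They also introduced multi-region sensors, which report a noisy label of the region that contains the object, and showed that optimal partitions are described by an operating point that does not depend on the information state. They attribute this structure to the Shannon entropy, and caution that much of it would be lost with a related measure such as the R\'enyi entropy. They do not address which objectives would retain it.

Some other objectives do retain it. The entropies of Arimoto \cite{Ari71} are affine functions of a power mean $\|p\|_\alpha$ with $\alpha>0$, and are tied to Gallager's function $E_0$ \cite{Ari77}. The optimized value of $E_0$ adds over parallel channels \cite{Gallager}, and the associated converse bounds remain valid with feedback; see Polyanskiy and Verd\'u \cite{PV} for $\alpha>1$ and Bunte and Lapidoth \cite{BL} for $0<\alpha<1$. The computation behind these facts gives the equivalence for power means. We include it in Section~\ref{sec:power}, for all real $\alpha$, and do not regard it as new.

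Our main result, Proposition~\ref{prop:main}, is the converse: there are no further examples. It is enough to require the equivalence for two identical sensors and the uniform prior. Our second result, Proposition~\ref{prop:sym}, identifies the larger class of objectives for which the equivalence holds when the sensors are symmetric.

There is a long tradition of characterizing information measures by axioms, surveyed by Csisz\'ar \cite{Csiszar}. Closest to our conclusion are the theorem of Aubrun and Nechita \cite{AN} that multiplicativity singles out the $L_p$ norms among rearrangement-invariant norms, and the description of additive, monotone divergences by Mu et al.\ \cite{MPST}. Jiao et al.\ \cite{JCVW} single out the logarithmic loss by a data-processing axiom. These results postulate an identity or an inequality for the functional itself. We postulate only that two stochastic control problems have the same value, and obtain convexity and multiplicativity as consequences. To our knowledge, the objectives for which feedback is useless have not been classified before.

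The paper is organized as follows. Section~\ref{sec:model} describes the search problem with a general objective. Section~\ref{sec:power} gives the optimal policies for power-mean objectives. Section~\ref{sec:char} contains the two characterizations, and Section~\ref{sec:examples} applies them to common objectives. Section~\ref{sec:conclusion} gives conclusions and open problems. The proofs are in the Appendix.

\section{Noisy Search with a General Objective}
\label{sec:model}

\subsection{The Sensing Model}

We use the multi-region model of \cite{DC}. The object location $X$ has a prior density $p_0$ on a compact set $\mathcal X\subset\mathbb R^d$, scaled to have Lebesgue measure one. The uniform density is then the constant $1$. All densities in this paper are bounded above and bounded away from zero. Logarithms are natural.

A \emph{sensor} $f$ has a finite set of labels $k$, a finite set of readings $y$, and error probabilities $f_k(y)>0$ with $\sum_y f_k(y)=1$. A \emph{sensing mode} is a measurable map $Z$ from $\mathcal X$ to the labels, that is, a partition into labeled regions, some of which may be empty. When $X=x$, the sensor reports $y$ with probability $f_{Z(x)}(y)$.

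Consider a team $f^{(1)},\dots,f^{(M)}$ in which each sensor measures once, with independent errors. In \emph{joint sensing}, all modes are selected in advance. In \emph{sequential sensing}, the mode of sensor $m$ may depend on the readings of sensors $1,\dots,m-1$. Let $F$ be a real-valued function of densities, and let $p_M$ be the final posterior density. We define
\[
V_J(p_0)=\inf_{\text{joint}}E[F(p_M)],\qquad
V_S(p_0)=\inf_{\text{sequential}}E[F(p_M)],
\]
so that $V_S\le V_J$. A search with $N$ stages of $M$ sensors involves a team of $NM$ sensors. Hence, if $V_J=V_S$ for all teams, adaptation between stages is also of no value.

We make the following assumptions on the objective throughout.
\begin{itemize}
\item[(A1)] \emph{Invariance.} $F(p)$ depends only on the distribution of the values of $p$ under Lebesgue measure.
\item[(A2)] \emph{Continuity.} If $p_n\to p$ almost everywhere and all $p_n$ take values in a fixed compact subset of $(0,\infty)$, then $F(p_n)\to F(p)$.
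\item[(A3)] \emph{Nontriviality.} $F(p)<F(1)$ for some density $p$.
\end{itemize}
Assumption (A1) says that $F$, like the entropy, measures how concentrated the posterior is and not where it is concentrated. If (A3) fails and the prior is uniform, it is optimal to give all of $\mathcal X$ the same label and learn nothing, so the equivalence holds trivially.

\subsection{The Gain Function}

It is convenient to work with unnormalized posteriors. For a positive multiple $q$ of a density, define the \emph{gain}
\[
G(q)=\Big(\int q\Big)\Big[F(1)-F\Big(q\Big/\!\int q\Big)\Big],
\qquad\text{and let}\qquad
J_f(q,Z)=\sum_y G\big(q\,f_Z(y)\big).
\]
Here $qf_Z(y)$ is the function $x\mapsto q(x)f_{Z(x)}(y)$. By Bayes' rule, the expected cost of a policy is $F(1)$ minus the sum of the gains of its final unnormalized posteriors. In particular, one measurement from a density $p$ has expected cost $F(1)-J_f(p,Z)$.

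By a \emph{law} we mean a compactly supported probability measure on $(0,\infty)$. We write $\law(q)$ for the distribution of the values of $q$. Every law arises in this way, so by (A1) we may regard $G$ as a function $G(\mu)$ of laws. For measures $\mu,\nu$ on $(0,\infty)$, let $\mu*\nu$ be the image of $\mu\times\nu$ under multiplication, and let $\xi(\mu)=\int t\,d\mu(t)$. Then
\[
G(\delta_c*\mu)=c\,G(\mu),\qquad G(\delta_c)=0\qquad(c>0).
\]
By (A2) and the quantile representation, $G$ is weakly continuous, and hence bounded, on the laws supported in any fixed compact interval. By (A3) and continuity, $G(\mu)>0$ for some finitely supported $\mu$.

We say that $G$ is \emph{concave on laws} if $G((1-\tau)\mu_0+\tau\mu_1)\ge(1-\tau)G(\mu_0)+\tau G(\mu_1)$ for all laws $\mu_0,\mu_1$ and $\tau\in[0,1]$. Mixing two laws places scaled-down copies of two functions side by side. It differs from averaging the functions, a distinction that is familiar for risk measures \cite{AS}.

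Suppose that $q$ is simple, with law $\mu=\sum_i m_i\delta_{t_i}$. Then $J_f(q,Z)$ depends on $Z$ only through the distribution $u^i$ of the label on each level set $\{q=t_i\}$. Since Lebesgue measure has no atoms, these distributions can be chosen freely. Write $\omega_y(u)=\sum_k u_k\delta_{f_k(y)}$.

\begin{definition}[Universal operating point]
A probability vector $u$ on the labels of $f$ is a universal operating point if, for every finitely supported law $\mu=\sum_i m_i\delta_{t_i}$ and all probability vectors $u^i$,
\begin{equation}\label{eq:universal}
\sum_y G\Big(\sum_i m_i\,\delta_{t_i}*\omega_y(u^i)\Big)\le\sum_y G\big(\mu*\omega_y(u)\big).
\end{equation}
\end{definition}

In words, it is optimal in every simple information state to divide each level set in the same proportions $u$.

\section{Optimal Policies for Power-Mean Objectives}
\label{sec:power}

For real $\alpha\ne0$ let $\|q\|_\alpha=(\int q^\alpha)^{1/\alpha}$, and let $\|q\|_0=\exp\int\log q$. We use the same notation for the power means of a law. Define
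\[
F_\alpha(p)=\frac{1-\|p\|_\alpha}{\alpha-1}\quad(\alpha\ne1),\qquad
F_1(p)=H(p)=-\int p\log p .
\]
Each $F_\alpha$ satisfies (A1)--(A3), and $F_1$ is the limit of $F_\alpha$ as $\alpha\to1$.

For a sensor $f$ and $\alpha\neq1$, let $u^*$ maximize the concave function $\sum_y\|\omega_y(u)\|_\alpha/(\alpha-1)$, and put $c^*=\sum_y\|\omega_y(u^*)\|_\alpha$. For $\alpha=1$, let $u^*$ maximize the mutual information between the label and the reading, and let $\varphi^*$ be the maximum.

\begin{proposition}[Optimal Policies for Power Means]
\label{prop:power}
Let $F=F_\alpha$. Then $u^*$ is a universal operating point. For every team and every prior,
\[
V_J(p_0)=V_S(p_0)=
\begin{cases}
\big(1-\|p_0\|_\alpha\prod_m c^{(m)*}\big)/(\alpha-1),&\alpha\ne1,\\[2pt]
H(p_0)-\sum_m\varphi^{(m)*},&\alpha=1.
\end{cases}
\]
This cost is attained by any joint modes $Z_1,\dots,Z_M$ that are independent, with distributions $u^{(1)*},\dots,u^{(M)*}$, under the density $p_0^\alpha/\int p_0^\alpha$.
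\end{proposition}

The case $\alpha=1$ follows from \cite{DC}. For other $\alpha$, the optimal policy is still myopic, is independent of the horizon, and decouples into single-sensor convex problems. The only change is that regions are weighed by $p^\alpha$ instead of $p$.

\section{Objectives with Equivalent Joint and Sequential Sensing}
\label{sec:char}

\subsection{Existence of Universal Operating Points}

The first step converts an equality of optimal costs at one prior into a statement about all simple information states. We will need it both for general sensors and for symmetric ones.

\begin{definition}[Symmetric sensor \cite{Gallager}]
A sensor is symmetric if its readings can be partitioned into classes $C$ such that, in each submatrix $(f_k(y))_{k,\,y\in C}$, the rows are permutations of each other and the columns are permutations of each other.
\end{definition}

This includes the quasi-symmetric Boolean sensors of \cite{DC}.

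\begin{proposition}
\label{prop:universal}
Suppose that $V_J(1)=V_S(1)$ for two copies of every sensor. Then every sensor has a universal operating point. The same is true with ``symmetric sensor'' in place of ``sensor'' in both the hypothesis and the conclusion.
\end{proposition}

The idea is that, under the hypothesis, the second mode of an optimal joint policy must be a best response to every first reading, however unlikely. We construct a sensor whose more frequent readings force the first partition to be fine, and whose rare readings reweight its cells arbitrarily. One mode then has to be optimal for all of these posteriors at once.

\subsection{Symmetric Error Models}

\begin{proposition}[Characterization for Symmetric Sensors]
\label{prop:sym}
Under (A1)--(A3), the following are equivalent:
\begin{itemize}
\item[(a)] $V_J(1)=V_S(1)$ for two copies of every symmetric sensor.
\item[(b)] Every symmetric sensor has a universal operating point.
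\item[(c)] $G$ is concave on laws.
\item[(d)] $V_J(p_0)=V_S(p_0)$ for every team of symmetric sensors and every prior.
\end{itemize}
\end{proposition}

The proof shows that, for a simple prior, one policy is optimal for all of these objectives simultaneously. It makes the labels independent and uniform on each level set of the prior, as the dyadic policy of \cite{JFS} does for the uniform prior.

\subsection{General Error Models}

Sensors without symmetry impose much stronger conditions. We extract them with sensors whose rows are of two types, so that the operating point selects a point on a segment of laws. As the segment is rotated about its midpoint, the midpoint must at some time be selected.

\begin{lemma}
\label{lem:direction}
Suppose that every sensor has a universal operating point. Let $\nu_1,\nu_2$ be finitely supported laws. Let $\mathcal D$ be a two-dimensional space of pairs $(D_1,D_2)$ of signed measures, where $D_b$ is supported on $\supp\nu_b$ and has total mass zero, and $\xi(D_1)+\xi(D_2)=0$. Then there is a nonzero $(D_1,D_2)\in\mathcal D$ such that $\nu_b\pm D_b$ are laws and
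\begin{equation}\label{eq:direction}
\sum_{b=1}^2G(\mu*\nu_b+\sigma*D_b)\le\sum_{b=1}^2G(\mu*\nu_b)
\end{equation}
for every finitely supported law $\mu$ and every signed measure $\sigma$ with $|\sigma|\le\mu$.
\end{lemma}

When $\nu_1$ is concentrated on four nearby points and $D_2=0$, convolution with $D_1$ approximates a differential operator of order at most three. The lemma then shows that $G$ is constant along the range of this operator. The range has codimension at most three, so $G$ can depend on only two moments besides the total mass. Let $\ell_\alpha(t)=t^\alpha$ for $\alpha\notin\{0,1\}$, $\ell_0(t)=\log t$ and $\ell_1(t)=t\log t$.

\begin{lemma}
\label{lem:moment}
Suppose that every sensor has a universal operating point. Then there is $\alpha\in\mathbb R$ such that $G(\mu)$ depends only on $\xi(\mu)$ and $\zeta(\mu)=\int\ell_\alpha\,d\mu$.
\end{lemma}

A second application of Lemma~\ref{lem:direction} determines the form of this dependence, and gives the main result.

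\begin{proposition}[Characterization for General Sensors]
\label{prop:main}
Under (A1)--(A3), the following are equivalent:
\begin{itemize}
\item[(a)] $V_J(1)=V_S(1)$ for two copies of every sensor.
\item[(b)] Every sensor has a universal operating point.
\item[(c)] $F=c_0+c_1F_\alpha$ for some $\alpha\in\mathbb R$, $c_0\in\mathbb R$ and $c_1>0$.
\item[(d)] $V_J(p_0)=V_S(p_0)$ for every team and every prior.
\end{itemize}
\end{proposition}

Condition (a) can also be read as a statement about a single multi-region sensor with horizon $N=2$. Outside the family in (c), some such sensor does strictly better with an adaptive policy than with any non-adaptive one.

Neither (A1) nor (A2) can be removed. Adding a linear term $\int wp$ to $F$ changes the cost of all policies by the same amount, so it preserves the equivalence, but it violates (A1) when $w$ is not constant. The objective $-\operatorname{ess\,sup}p$ violates (A2), and it too has $V_J=V_S$. Indeed, each measurement multiplies the expected supremum by at most $\sum_y\max_kf_k(y)$. Joint modes approach the product of these factors by using every combination of labels on a set where $p_0$ is nearly maximal.

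\section{Examples}
\label{sec:examples}

Table~\ref{tab:examples} applies the two characterizations to some common objectives, all of which satisfy (A1)--(A3).

\begin{table}[h]
\centering
\begin{tabular}{l||c|c}
\hline
Objective & Symmetric sensors & All sensors\\ \hline
Shannon entropy and $F_\alpha$, $\alpha\in\mathbb R$ & yes & yes\\ \hline
R\'enyi entropy, $\alpha>1$ & yes & no\\ \hline
R\'enyi entropy, $0<\alpha<1$ & no & no\\ \hline
Tsallis entropy, $\alpha>0$, $\alpha\ne1$ & no & no\\ \hline
Miss probability & yes & no\\ \hline
\end{tabular}
\caption{Whether joint and sequential sensing always have the same optimal cost.}
\label{tab:examples}
\end{table}

For the R\'enyi entropy $H_\alpha(p)=\frac1{1-\alpha}\log\int p^\alpha$, the gain is
\[
G=\frac{\xi\log(\zeta/\xi)}{\alpha-1}-\xi\log\xi .
\]
The moments $\xi$ and $\zeta$ are linear in the law. The gain is concave in $(\xi,\zeta)$ for $\alpha>1$, and strictly convex in $\zeta$ for $\alpha<1$. To see that $H_\alpha$ is not of the form $c_0+c_1F_\beta$, note that $c_0$ would be zero, and that $H_\alpha$ is additive under $*$, which $F_\beta$ is only for $\beta=1$. Nearly uniform densities on a subset then force $c_1=1$, whereas $H_\alpha\ne H$. Thus the equivalence fails for $H_\alpha$, as anticipated in \cite{DC}, although it holds for $F_\alpha$, which is an increasing function of $H_\alpha$.

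For the Tsallis entropy $(1-\int p^\alpha)/(\alpha-1)$, the gain is $(\xi^{1-\alpha}\zeta-\xi)/(\alpha-1)$. Its Hessian has negative determinant, so it is not concave. More generally, an objective $\int\phi(p)$ is linear in $\law(p)$, and $F_\alpha$ has this property only for $\alpha=1$. Up to scale and shift, the Shannon entropy is therefore the only integral objective that satisfies the conditions of Proposition~\ref{prop:main}.

Finally, suppose that after sensing we inspect the best region of volume $\beta\in(0,1)$. The probability of missing the object is $F(p)=1-\max_{|B|=\beta}\int_Bp$, and
\[
G(\mu)=\min_{c}\Big\{\beta c+\int(t-c)_+\,d\mu(t)\Big\}-\beta\,\xi(\mu).
\]
This is a minimum of affine functions of $\mu$, so it is concave. A small mean-preserving spread of the values of $p$ that lie strictly below the inspection threshold leaves $F$ unchanged, but strictly decreases every $F_\alpha$. Hence adaptation never lowers the miss probability for symmetric sensors, and it does lower it for some sensor that is not symmetric.

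\section{Conclusion}
\label{sec:conclusion}

We studied which objectives make joint and sequential sensing equivalent in noisy search. Among nontrivial, continuous, rearrangement-invariant objectives, they form a one-parameter family, up to affine changes, that consists of the Shannon entropy and the power means of the posterior. These are also exactly the objectives for which every sensor has an operating point that is optimal in all simple information states. For symmetric sensors, both properties are equivalent to concavity of the gain on laws.

Several questions remain. Our necessity proofs use sensors with many regions, and we do not know whether the equivalence for Boolean sensors alone forces the same conclusion. The proofs use compactness, so they do not estimate the advantage of sequential sensing when the equivalence fails. It would also be useful to classify the objectives that depend on location, for which (A1) does not hold.

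\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:power}}
\begin{proof}
Let $\alpha\ne1$. For any $q$ and $Z$, let $u$ be the distribution of $Z$ under $q^\alpha/\int q^\alpha$. Then $\|qf_Z(y)\|_\alpha=\|q\|_\alpha\|\omega_y(u)\|_\alpha$, so
\[
\frac1{\alpha-1}\sum_y\|qf_Z(y)\|_\alpha\le\frac{c^*\|q\|_\alpha}{\alpha-1},
\]
with equality if $u=u^*$. Since $G(q)=(\|q\|_\alpha-\int q)/(\alpha-1)$, and dividing each level set in the proportions $u^*$ gives $u=u^*$, the point $u^*$ is universal. Applying the inequality once for each sensor shows that $V_S(p_0)$ is at least the stated cost. Joint modes with the stated independence exist because the density $p_0^\alpha/\int p_0^\alpha$ has no atoms. For these modes,
\[
\Big\|p_0\prod_mf^{(m)}_{Z_m}(y_m)\Big\|_\alpha=\|p_0\|_\alpha\prod_m\big\|\omega^{(m)}_{y_m}(u^{(m)*})\big\|_\alpha ,
\]
and summing over the readings gives the stated cost.

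For $\alpha=1$, the expected entropy reduction of a measurement is the mutual information between the label and the reading \cite[Proposition 2.1]{DC}. It is at most $\varphi^*$, with equality at $u^*$, and it adds over sensors with independent labels. The same conclusions follow.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:universal}}
\begin{proof}
\emph{Step 1: a sensor that rewards fine partitions.}
For a finitely supported law $\nu$ and an integer $K$, define a sensor $g^{\nu,K}$ with labels $1,\dots,K$ and readings $v\in(\supp\nu)^K$ by
\[
g^{\nu,K}_k(v)=\frac{v_k}{\xi(\nu)}\prod_{j=1}^K\nu(\{v_j\}).
\]
It is symmetric, with one class for each empirical distribution of $v$. If the regions of $Z$ have volumes $m_1,\dots,m_K$, then
\[
J_{g^{\nu,K}}(1,Z)=\frac{E[G(L)]}{\xi(\nu)},\qquad L=\sum_km_k\delta_{v_k},
\]
where $v_1,\dots,v_K$ are independent with law $\nu$.

We now choose $\nu$. Take a finite set $T_0$ that supports a law with positive gain. For $c\in\mathbb R^{T_0}$, consider $\Gamma(\mu)=G(\mu)-\langle c,\mu\rangle$ on the simplex of laws on $T_0$. Its maximum is a convex function of $c$, and the maximizer is unique wherever that function is differentiable, hence for almost every $c$. Fix a small such $c$, and let $\nu$ be the maximizer. Since $G$ vanishes at point masses, $\nu$ is not a point mass.

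As $E[L]=\nu$, we have $G(\nu)-E[G(L)]=\Gamma(\nu)-E[\Gamma(L)]\ge0$. For $m_k=1/K$, this difference tends to zero as $K\to\infty$, by the law of large numbers. Conversely, if it tends to zero along a sequence of partitions, then $L\to\nu$ in probability, because $\nu$ is the unique maximizer of $\Gamma$. The variance of $L(\{t\})$ is $\nu(\{t\})(1-\nu(\{t\}))\sum_km_k^2$. Therefore
\begin{equation}\label{eq:fine}
\max_{Z'}J_{g^{\nu,K}}(1,Z')-J_{g^{\nu,K}}(1,Z)\to0\quad\text{implies}\quad\sum_km_k^2\to0
\qquad(K\to\infty).
\end{equation}

\emph{Step 2: a composite sensor.}
Fix a sensor $f$ and a finite set $T\subset(0,\infty)$, and let $\nu'$ be uniform on $T$. For $K\ge3$ and $\varepsilon=1/K$, define a sensor $h$ whose labels are pairs $(k,k')$, with $k\le K$ and $k'$ a label of $f$. It applies $g^{\nu,K}$ to $k$ with probability $\varepsilon$, applies $g^{\nu',K}$ to $k$ with probability $\varepsilon^2$, applies $f$ to $k'$ with probability $\varepsilon^2$, and otherwise returns a blank. The reading indicates which case occurred. If $f$ is symmetric, so is $h$. A mode of $h$ is a pair $(Z,Z')$, and
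\begin{equation}\label{eq:composite}
J_h(q,(Z,Z'))=\varepsilon J_{g^{\nu,K}}(q,Z)+\varepsilon^2J_{g^{\nu',K}}(q,Z)+\varepsilon^2J_f(q,Z')+(1-\varepsilon-2\varepsilon^2)G(q).
\end{equation}

Let $(Z_1,Z_1')$ and $(Z_2,Z_2')$ be optimal joint modes for two copies of $h$ and the uniform prior. They exist because the total gain is a continuous function of the joint distribution of the labels. For any joint modes, the total gain is
\[
\varepsilon\big[J_{g^{\nu,K}}(1,Z_1)+J_{g^{\nu,K}}(1,Z_2)\big]+O(\varepsilon^2).
\]
Indeed, two blanks contribute zero, and each remaining term is $O(\varepsilon^2)$ times an average of values of $G$ on laws supported in a compact interval that does not depend on $K$. It follows that the optimal $Z_1$ maximizes $J_{g^{\nu,K}}(1,\cdot)$ up to $O(\varepsilon)$. By \eqref{eq:fine}, the volumes of its regions satisfy $\sum_km_k^2\to0$.

Since $V_J(1)=V_S(1)$, the mode $(Z_2,Z_2')$ is optimal after every first reading; otherwise changing it after that reading would give a better sequential policy. By \eqref{eq:composite}, $Z_2'$ is then optimal for $f$ after every first reading. The readings of $g^{\nu',K}$ produce posteriors proportional to $q_v(x)=v_{Z_1(x)}$. Thus $Z_2'$ maximizes $J_f(q_v,\cdot)$ for every $v\in T^K$.

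\emph{Step 3: passage to the limit.}
Let $u^{(K)}$ be the distribution of $Z_2'$ under Lebesgue measure, and pass to a subsequence along which $u^{(K)}\to u$. Let $\mu$ be a law on $T$, and draw $v_1,\dots,v_K$ independently from $\mu$. The joint distribution of $(q_v,Z_2')$ under Lebesgue measure has expectation $\mu\times u^{(K)}$, and each of its entries has variance at most $\sum_km_k^2$. We can therefore choose $v\in(\supp\mu)^K$, for each $K$, so that this distribution tends to $\mu\times u$.

Then $J_f(q_v,Z_2')$ tends to the right side of \eqref{eq:universal}. The gain of the competing mode that uses the proportions $u^i$ on $\{q_v=t_i\}$ tends to the left side. Hence $u$ satisfies \eqref{eq:universal} for all laws on $T$. The set of vectors $u$ with this property is compact and nonempty, and it decreases as $T$ grows. The intersection of these sets over all finite $T$ is therefore nonempty.
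\end{proof}

\subsection*{Proof of Proposition \ref{prop:sym}}

Here and in the proof of Lemma~\ref{lem:moment}, given $\rho>1$, we identify the measure $\sum_jc_j\delta_{\rho^j}$ with the Laurent polynomial $\sum_jc_jz^j$. The operation $*$ becomes multiplication. The total mass is the value at $z=1$, and the first moment is the value at $z=\rho$.

\begin{proof}
Clearly (d) implies (a), and (a) implies (b) by Proposition~\ref{prop:universal}. We prove that (b) implies (c) in three steps.

\emph{Step 1: arbitrarily weak measurements can have value.}
We claim that there are $\rho>1$ arbitrarily close to $1$ for which some simple $q$ and some set $E$ satisfy
\begin{equation}\label{eq:weak}
\Delta:=\frac{G\big(q(\rho\ind_E+\ind_{E^c})\big)+G\big(q(\ind_E+\rho\ind_{E^c})\big)}{1+\rho}-G(q)>0.
\end{equation}
Suppose not. For simple $q$ and any $E$, the function $\psi(r)=G(q(r\ind_E+\ind_{E^c}))$ then satisfies
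\[
\psi(r\rho)+\rho\,\psi(r/\rho)\le(1+\rho)\psi(r)
\]
for all $r>0$ and all $\rho$ close to $1$. This says that the piecewise linear interpolant of $\psi$ at the points $\rho^j$ is concave. Letting $\rho\to1$ shows that $\psi$ is concave.

Now divide $\mathcal X$ into sets $B_1,\dots,B_n$ of equal volume. We have just shown that $G(\sum_it_i\ind_{B_i})$ is concave in each $t_i$ separately. If the $t_i$ are independent with a finitely supported law $\mu$, Jensen's inequality in each coordinate gives $E[G(\frac1n\sum_i\delta_{t_i})]\le G(\delta_{\xi(\mu)})=0$. Letting $n\to\infty$ gives $G(\mu)\le0$ for all such $\mu$, which contradicts (A3).

\emph{Step 2: a local concavity inequality.}
Fix $\rho$, $q$ and $E$ as in \eqref{eq:weak}, and write $\beta_\theta=(1-\theta)\delta_1+\theta\delta_\rho$. Consider the symmetric sensor whose readings are $1,\dots,2n$, whose labels $k$ are the $n$-element sets of readings, and for which
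\[
f_k(y)=\frac{\rho^{\ind\{y\in k\}}}{n(1+\rho)}.
\]
A distribution on the labels affects the gain only through the marginals $\theta_y=P(y\in k)$. The possible marginals form the polytope $\{\theta\in[0,1]^{2n}:\sum_y\theta_y=n\}$, since its vertices are the indicators of the labels.

Let $(\theta_y)$ be the marginals of a universal operating point, and put
\[
e(\theta)=G(\law(q)*\beta_\theta)-\xi(\beta_\theta)G(q).
\]
The function $e$ is continuous and vanishes at $0$ and $1$. At $q$, the universal operating point has gain $G(q)+\sum_ye(\theta_y)/(n(1+\rho))$. The mode that gives $E$ one label and $E^c$ the complementary label has gain $G(q)+\Delta$. Thus $\sum_ye(\theta_y)\ge2n\Delta$. Choose $\eta>0$ such that $e<\Delta/2$ outside $[\eta,1-\eta]$. At least $n\Delta/\max e$ of the $\theta_y$ lie in this interval. Along a subsequence of $n$, we can therefore find readings $y\ne y'$ such that $\theta_y$ and $\theta_{y'}$ lie in $[\eta,1-\eta]$ and converge to a common limit $\theta$.

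Let $P=\sum_jm_jz^j$ be any finitely supported law, and let $Q=\sum_jd_jz^j$ with $|d_j|\le\eta m_j$. On the level $\rho^j$, raise $\theta_y$ by $d_j/m_j$ and lower $\theta_{y'}$ by the same amount. This stays in the polytope and affects only the terms $y$ and $y'$ of \eqref{eq:universal}. In the limit $n\to\infty$, we obtain
\begin{equation}\label{eq:local}
G\big(P\beta_\theta+(z-1)Q\big)+G\big(P\beta_\theta-(z-1)Q\big)\le2G(P\beta_\theta).
\end{equation}
Note that $\theta$ does not depend on $P$ or $Q$.

\emph{Step 3: from local to global.}
Let $P_0$ and $P_1$ be laws whose coefficients are positive exactly for $j_0\le j\le j_1$, and let $P_\tau=(1-\tau)P_0+\tau P_1$. The polynomial $(P_1-P_0)\beta_\theta$ has exponents in $[j_0,j_1+1]$ and vanishes at $z=1$. So it equals $(z-1)Q$, where $Q$ has exponents in $[j_0,j_1]$. Apply \eqref{eq:local} to $P_\tau$ and $sQ$. The function $\psi(\tau)=G(P_\tau\beta_\theta)$ then satisfies $\psi(\tau+s)+\psi(\tau-s)\le2\psi(\tau)$ for all small $s$, uniformly in $\tau$. Being continuous, it is concave on $[0,1]$.

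As $\rho\to1$, any two laws $\mu_0,\mu_1$ are weak limits of such $P_0,P_1$ supported in a fixed compact interval, and $\beta_\theta\to\delta_1$. By continuity, $G$ is concave on the segment from $\mu_0$ to $\mu_1$. This proves (c).

\emph{(c) implies (d).}
For a class $C$ of a symmetric sensor, let $\omega_C$ be the empirical distribution of the entries of its submatrix. It is also the empirical distribution of each row and of each column. For all $q$ and $Z$, the row property gives
\[
\frac1{|C|}\sum_{y\in C}\law\big(qf_Z(y)\big)=\law(q)*\omega_C .
\]
Hence, for any function $\Gamma$ that is concave on laws,
\[
\sum_y\Gamma\big(\law(qf_Z(y))\big)\le\sum_C|C|\,\Gamma(\law(q)*\omega_C),
\]
and the right side is again concave in $\law(q)$. By backward induction over the sensors, the total gain of any sequential policy is at most
\[
\sum_{C_1,\dots,C_M}|C_1|\cdots|C_M|\;G\big(\law(p_0)*\omega_{C_1}*\cdots*\omega_{C_M}\big).
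\]
If $p_0$ is simple, the column property shows that this bound is attained by joint modes that are independent and uniform on each level set of $p_0$. For general $p_0$, use such modes for simple functions that converge uniformly to $p_0$. Their gains at $p_0$ converge to the bound, by continuity.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:direction}}
\begin{proof}
By Proposition~\ref{prop:sym}, $G$ is concave on laws. Let $\mathcal S$ be a circle in $\mathcal D$, centered at the origin, and small enough that $\nu_b\pm D_b$ are laws for all $D\in\mathcal S$. Let $I(D)$ be the set of $\tau\in[-1,1]$ such that
\begin{equation}\label{eq:segment}
\sum_bG(\mu*\nu_b+\sigma*D_b)\le\sum_bG\big(\mu*(\nu_b+\tau D_b)\big)
\end{equation}
for all finitely supported $\mu$ and all $|\sigma|\le\mu$. We must find $D\in\mathcal S$ with $0\in I(D)$.

We first show that $I(D)$ is nonempty. Put $s=\xi(\nu_1)+\xi(\nu_2)$. Choose laws $\nu^{\pm}_{b,n}\to\nu_b\pm D_b$, supported in a fixed compact interval, whose masses are multiples of $1/n$ and which satisfy $\xi(\nu^\pm_{1,n})+\xi(\nu^\pm_{2,n})=s$. To obtain them, round the masses and then multiply the support points by a factor that tends to one. Write $\nu_{b,n}(\tau)=\frac{1+\tau}2\nu^+_{b,n}+\frac{1-\tau}2\nu^-_{b,n}$.

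Define a sensor with readings $(b,y)$, where $b\in\{1,2\}$ and $y\le n$. A label consists of a sign and an array $w$ such that, for each $b$, the numbers $w(b,1),\dots,w(b,n)$ have empirical distribution $\nu^\pm_{b,n}$ with that sign. The error probabilities are $w(b,y)/(ns)$, which sum to one.

If a distribution on the labels gives the positive sign probability $(1+\tau)/2$, then the average over $y$ of the law of $w(b,y)$ is $\nu_{b,n}(\tau)$. If it is also uniform given the sign, then each $w(b,y)$ has this law. Let $\tau_n$ correspond to a universal operating point. Apply \eqref{eq:universal} with distributions $u^i$ that are uniform given the sign and have arbitrary parameters $\tau^i\in[-1,1]$, and bound its right side by concavity. This gives
\[
\sum_bG\Big(\sum_im_i\,\delta_{t_i}*\nu_{b,n}(\tau^i)\Big)\le\sum_bG\big(\mu*\nu_{b,n}(\tau_n)\big).
\]
Taking $\sigma=\sum_im_i\tau^i\delta_{t_i}$, we see that every limit point of $(\tau_n)$ belongs to $I(D)$.

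The right side of \eqref{eq:segment} is concave in $\tau$, so $I(D)$ is an interval. By continuity, $\{(D,\tau):\tau\in I(D)\}$ is closed. Also $I(-D)=-I(D)$. Suppose that no $I(D)$ contains $0$. Then the sets
\[
\{D:I(D)\cap[0,1]\ne\emptyset\}\qquad\text{and}\qquad\{D:I(D)\cap[-1,0]\ne\emptyset\}
\]
are closed and disjoint, and they cover $\mathcal S$. Both are nonempty, because $D\mapsto-D$ exchanges them. This contradicts the connectedness of $\mathcal S$.
\end{proof}

\subsection*{Proof of Lemma \ref{lem:moment}}
\begin{proof}
\emph{Step 1: the operator.}
Let $\rho=e^\varepsilon$ and $\nu=(1+z+z^2+z^3)/4$. Apply Lemma~\ref{lem:direction} with $\nu_1=\nu$ and $\nu_2=\delta_1$, where $\mathcal D$ consists of the pairs $(D,0)$ such that $D$ is a polynomial of degree at most three that vanishes at $1$ and $\rho$. Up to a nonzero factor, the resulting direction is
\[
D_\varepsilon=\frac{1-z}{\varepsilon}\cdot\frac{\rho-z}{\varepsilon}\cdot\Big(A_\varepsilon\frac{1-z}{\varepsilon}+B_\varepsilon\Big),\qquad A_\varepsilon^2+B_\varepsilon^2=1.
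\]
Fix a sequence $\varepsilon\to0$ along which $(A_\varepsilon,B_\varepsilon)\to(A,B)$. In the variable $s=\log t$, with $\partial=d/ds$, define
\[
\mathcal L=\partial(\partial+1)(A\partial+B).
\]

\emph{Step 2: $G$ is constant along the range of $\mathcal L$.}
Let $\mu_0,\mu_1$ be laws whose densities $w_0,w_1$ in the variable $s$ are continuous and positive on $[-S,S]$ and vanish elsewhere. Suppose that $w_1-w_0=\mathcal Lr$ for a smooth $r$ with compact support in $(-S,S)$. We claim that $G(\mu_0)=G(\mu_1)$. Put
\[
P_0=c_\varepsilon\sum_{|j\varepsilon|\le S}w_0(j\varepsilon)z^j,\qquad
R=c_\varepsilon\sum_jr(j\varepsilon)z^j,\qquad
P_1=P_0+RD_\varepsilon,
\]
where $c_\varepsilon$ makes $P_0$ a law. Multiplication by $(1-z)/\varepsilon$ is a backward difference quotient, and $(\rho-1)/\varepsilon\to1$. The coefficients of $RD_\varepsilon$ are therefore $c_\varepsilon(\mathcal Lr(j\varepsilon)+o(1))$, uniformly in $j$. For small $\varepsilon$, it follows that $P_1$ is a law with the same support as $P_0$, and that $R\nu$ is supported there as well. Moreover, $P_i\to\mu_i$.

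Apply \eqref{eq:direction} with $\mu=P_0$ and $\sigma$ a small multiple of $R\nu$. For small $\tau>0$, this gives
\[
G\big(P_0\nu+\tau(P_1-P_0)\nu\big)\le G(P_0\nu).
\]
The left side is concave in $\tau$ by Proposition~\ref{prop:sym}, so the inequality also holds at $\tau=1$. Exchanging $P_0$ and $P_1$ gives the reverse inequality. Thus $G(P_0\nu)=G(P_1\nu)$, and the claim follows as $\varepsilon\to0$.

\emph{Step 3: the range of $\mathcal L$.}
If $A\ne0$, let $\alpha=B/A$ and $\mathcal N=\operatorname{span}\{1,t,\ell_\alpha\}$. If $A=0$, let $\mathcal N=\operatorname{span}\{1,t\}$. In either case, $\mathcal N$ is invariant under dilations of $t$, and the solutions of $\mathcal L\kappa=0$ are the functions $\kappa(s)=\phi(e^{-s})$ with $\phi\in\mathcal N$.

Let $\mu_0,\mu_1$ be any laws that give equal integrals to all functions in $\mathcal N$. Let $\gamma$ be a law with a smooth density, supported near $1$. By dilation invariance, $\mu_0*\gamma$ and $\mu_1*\gamma$ also agree on $\mathcal N$. Let $w$ be the density of $(\mu_1-\mu_0)*\gamma$ in the variable $s$; it is smooth and compactly supported. The solution of $\mathcal Lr=w$ that vanishes to the left of $\supp w$ is
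\[
r(s)=\int_{-\infty}^s\kappa(s-s')w(s')\,ds'
\]
for a suitable $\kappa$ with $\mathcal L\kappa=0$. For fixed $s$, the function $\kappa(s-s')$ belongs to $\mathcal N$ as a function of $t=e^{s'}$. Hence $r$ also vanishes to the right of $\supp w$.

Let $\lambda$ be the law that is uniform in $s$ on a large interval $[-S,S]$, and let $0<\eta<1$. Step 2 applies to the two laws $(1-\eta)\mu_i*\gamma+\eta\lambda$. Letting $\eta\to0$ and $\gamma\to\delta_1$ gives $G(\mu_0)=G(\mu_1)$.

If $A=0$, this says that $G(\mu)=G(\delta_{\xi(\mu)})=0$ for all $\mu$, which contradicts (A3). So $A\ne0$, and the lemma follows.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:main}}
\begin{proof}
Proposition~\ref{prop:universal} shows that (a) implies (b), Proposition~\ref{prop:power} shows that (c) implies (d), and (d) contains (a). Assume (b). Then $G$ is concave on laws, and by Lemma~\ref{lem:moment} it is a function of $(\xi,\zeta)$ for some $\alpha$. Since these moments are linear in the law, $G$ is concave in $(\xi,\zeta)$.

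Let $\nu_1,\nu_2$ be laws with three support points each. Since $\ell_\alpha$ is strictly convex or strictly concave, there is exactly one signed measure on three given points with total mass zero and prescribed $\xi$ and $\zeta$. Let $\mathcal D$ be the space of pairs of such measures with
\[
\xi(D_1)=a,\qquad\xi(D_2)=-a,\qquad\zeta(D_1)=a',\qquad\zeta(D_2)=0 .
\]
Lemma~\ref{lem:direction} provides $(a,a')\ne(0,0)$ for which \eqref{eq:direction} holds. We use \eqref{eq:direction} with laws $\mu$ that have mean one and exactly two support points.

\emph{Case $\alpha\ne1$.}
The ratio $s(\mu)=\xi(\mu)/\|\mu\|_\alpha$ is multiplicative under $*$. On laws that are not point masses, its range is the open interval $\mathcal I=(1,\infty)$ if $\alpha<1$, and $\mathcal I=(0,1)$ if $\alpha>1$. Every value in $\mathcal I$ is taken by a two-point law of mean one. By homogeneity,
\[
G(\mu)=\|\mu\|_\alpha\,\psi(s(\mu))
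\]
for some function $\psi$. Fixing $\|\mu\|_\alpha=1$ shows that $\psi$ is concave. Write $s_b=s(\nu_b)$, and choose $\nu_2$ so that $s_2$ is farther from $1$ than $s_1$.

Put $U=\int t\,d\sigma$ and $U'=\int t^\alpha d\sigma$. As $\sigma$ ranges over $|\sigma|\le\mu$, the pair $(U,U')$ covers a neighborhood of the origin. We have
\[
\xi(\sigma*D_b)=U\xi(D_b),\qquad\zeta(\sigma*D_b)=U'\zeta(D_b),
\]
where for $\alpha=0$ the second identity uses the fact that $D_b$ has total mass zero.

If $a\ne0$, take $U'=0$ and write $n_b=\|\mu*\nu_b\|_\alpha$ and $s=s(\mu)$. By \eqref{eq:direction}, the function
\[
U\mapsto n_1\psi(ss_1+aU/n_1)+n_2\psi(ss_2-aU/n_2)
\]
has a local maximum at $0$. Hence the right derivative of $\psi$ at the smaller of $ss_1,ss_2$ is at most its left derivative at the larger. Being concave, $\psi$ is affine between these points. As $s$ ranges over $\mathcal I$, the open intervals between $ss_1$ and $ss_2$ cover $s_1\mathcal I$. So $\psi$ is affine on $s_1\mathcal I$.

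If $a=0$, then $a'\ne0$, and we vary $U'$. With $\xi=\xi(\nu_1)$ fixed, $G$ has a local maximum in $\zeta$ at $\zeta(\mu*\nu_1)$. By concavity, this maximum is global. Thus $G(\mu*\nu_1)$ does not depend on $\mu$, which means that $\psi(s)/s$ is constant on $s_1\mathcal I$. Again $\psi$ is affine on $s_1\mathcal I$.

Since $s_1$ can be arbitrarily close to $1$, $\psi$ is affine on $\mathcal I$. By continuity of $G$, it tends to zero at $1$. Therefore $G(\mu)$ is a constant multiple of $\|\mu\|_\alpha-\xi(\mu)$.

\emph{Case $\alpha=1$.}
Now let $s(\mu)=\zeta(\mu)/\xi(\mu)-\log\xi(\mu)$. It is invariant under dilations and additive under $*$, and it takes every value in $(0,\infty)$ on two-point laws of mean one. We have $G(\mu)=\xi(\mu)\psi(s(\mu))$, and fixing $\xi=1$ shows that $\psi$ is concave. Choose $\nu_1,\nu_2$ with $s_1<s_2$. With $U=\int t\,d\sigma$ and $U'=\int t\log t\,d\sigma$, the pair $(U,U')$ again covers a neighborhood of the origin, and
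\[
\xi(\sigma*D_b)=U\xi(D_b),\qquad\zeta(\sigma*D_b)=U\zeta(D_b)+U'\xi(D_b).
\]
If $a\ne0$, take $U=0$ and write $\xi_b=\xi(\nu_b)$ and $s=s(\mu)$. The function
\[
U'\mapsto\xi_1\psi(s+s_1+aU'/\xi_1)+\xi_2\psi(s+s_2-aU'/\xi_2)
\]
has a local maximum at $0$, so $\psi$ is affine on $[s+s_1,s+s_2]$ for every $s>0$. If $a=0$, varying $U$ shows that $\psi$ is maximal at $s+s_1$ for every $s>0$. Either way, $\psi$ is affine on $(s_1,\infty)$. Letting $s_1\to0$ and using continuity, we find that $G(\mu)$ is a constant multiple of $\xi(\mu)s(\mu)$.

In both cases, restricting to densities gives $F=F(1)+c_1F_\alpha$. Since $F_\alpha\le0$, assumption (A3) forces $c_1>0$. This proves (c).
\end{proof}

\end{document}
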